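# When Discriminative Learning of Shared Bayesian Network Parameters Is Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models, dynamic Bayesian networks and bag-of-words classifiers use one probability table at many nodes, and they are often trained by maximizing the conditional likelihood. Without such sharing, a known condition on the graph reduces this task to logistic regression. We determine exactly when the reduction survives sharing. We consider discrete networks with positive tables, complete data, any set of class variables, and any sharing that respects the order of the parents. The conditional model equals its logistic regression model if and only if the network is *balanced*, a counting condition that can be checked in polynomial time.

Equality of the models does not by itself make learning easy. Each balanced network has a *branching matrix*. If its spectral radius is at most one, every stationary point of the conditional likelihood is a global maximum. If its restriction to the tables of the class variables has spectral radius above one, hill climbing can be trapped, and learning is PPAD-hard when the number of values is part of the input. These two cases cover all balanced forests. Finally, the hidden Markov model without a stop state is unbalanced for every sequence length from three on. For each such length, training it discriminatively from fully labelled data is NP-hard when the numbers of states and symbols are part of the input.

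## 1 Introduction

When a Bayesian network is used for prediction, it is natural to choose its parameters by maximizing the conditional likelihood. Wettig et al. [2003] gave a condition on the graph under which this is easy. One drops the requirement that the tables sum to one, solves the resulting concave logistic regression problem, and renormalizes the tables from the leaves upwards. They asked whether their condition is also necessary for the two models to coincide.

Their setting has one class variable and a separate table at each node. Many of the main applications of conditional likelihood, beginning with hidden Markov models (HMMs) in speech recognition [Bahl et al., 1986], have many class variables and reuse a few tables throughout the network. Renormalization may then have nowhere to start, since repairing a table at one node changes it at all the others. In this paper we find out what remains true. Throughout, variables are discrete, tables are positive, data are complete, and shared tables list their parents in a common topological order.

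Our first result (Thm. 1) is a necessary and sufficient condition, *balance*, for the network to be equivalent to its logistic regression model. If it fails, logistic regression fits some data set strictly better. The case without sharing answers the question of Wettig et al. affirmatively.

Our main result (Thms. 2 and 3) is that balanced networks are divided by a threshold that has no counterpart without sharing. A matrix of integers records how normalizing constants pass between tables. If its spectral radius is at most one, there is an explicit renormalization, and the likelihood surface has no bad regions. If the spectral radius on the tables of the class variables exceeds one, the best logistic regression fit can still be matched by the network, but the matching tables are hard to find. Hill climbing can be trapped, and for every such structure learning is PPAD-hard as the number of values grows. This already happens for a four-node tree with one class variable.

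Our last result (Thm. 4) concerns the HMM, which is commonly presented as the generative counterpart of the linear-chain conditional random field [Lafferty et al., 2001; Sutton and McCallum, 2012]. Without a stop state, discriminative training from labelled sequences reduces to a concave problem for length two. For every fixed greater length it is NP-hard as the numbers of states and symbols grow.

Several sufficient conditions for equivalence are known. For networks without sharing, see also Roos et al. [2005] and Guo et al. [2005]. Weighted grammars, and chains with an end symbol, can be renormalized [Abney et al., 1999; Chi, 1999; Smith and Johnson, 2007; Heigold et al., 2011], as can chains whose tables may vary with position [Azeraf et al., 2021]. The eigenvector step in Theorem 2 is the classical one for chains. For joint distributions, Duarte and Görgen [2020] relate a similar kind of balance in probability trees to log-linearity. On trees, our fixed-point equation is the equation for boundary laws, whose solutions are known not to be unique [Spitzer, 1975; Zachary, 1983; Georgii, 1988]. That phase transition is the idea behind Theorem 3(a). Greiner et al. [2005] proved NP-hardness of discriminative learning for general structures with *incomplete* data.

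Section 2 defines the models, and Section 3 says what we mean by easy and hard. Section 4 states the results, and Section 5 discusses their limits. The theorems are proved in Appendix A.

## 2 Shared Tables and the L-model

Consider a directed acyclic graph on nodes $1,\dots,n$, numbered so that parents precede children. Node $v$ carries a variable with values in $\{1,\dots,n_v\}$, where $n_v\ge2$. A nonempty set $Y$ of nodes are *class variables* and the others are *observed*. We split a configuration as $z=(x,y)$, with $x$ observed. Let $pa(v)$ be the tuple of parents of $v$ in increasing order, and let $fa(v)=(pa(v),v)$.

Each node $v$ is assigned a *table* $s(v)$, and a node with table $s$ is an *$s$-node*. All $s$-nodes have the same number $d_s$ of parents, and variables in the same position of their families have the same number of values. Positions $1,\dots,d_s$ are the *parent positions* of $s$, and position $d_s+1$ is its *head*. For a set $I$ of positions, $v[I]$ is the corresponding subtuple of $fa(v)$. The *structure* $B$ consists of the graph, the set $Y$ and the assignment of tables.

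Listing parents in increasing order is no restriction for networks without sharing, for forests, or for dynamic networks numbered in the same way in each slice. Examples of several shapes, such as documents of different lengths, are handled by letting $B$ be the disjoint union of the shapes.

Let $\Theta$ be the set of strictly positive conditional probability tables $\theta=(\theta_s)$. The model $\mathcal M^B$ consists of the conditionals $P_\theta(y\mid x)$ of the distributions
$$P_\theta(z)=\prod_v\theta_{s(v)}(z_v\mid z_{pa(v)}).$$
Following Wettig et al., we define the *L-model* $\mathcal M^L$ by replacing each $\log\theta_s$ by an arbitrary real array $w_s$:
$$P_w(y\mid x)=\frac{\exp E_w(x,y)}{\sum_{y'}\exp E_w(x,y')},\qquad E_w(z)=\sum_v w_{s(v)}(z_{fa(v)}).$$
Taking $w=\log\theta$ shows that $\mathcal M^B\subseteq\mathcal M^L$.

## 3 The L-model and the Likelihood Surface

The L-model is a logistic regression model whose covariates count how often each table entry is used. With several class variables it is called a conditional random field. For a data set of complete configurations $(x^i,y^i)$, the conditional log-likelihood is
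$$S(P)=\sum_i\log P(y^i\mid x^i).$$
We write $S(\theta)$ for $S(P_\theta)$ and $S(w)$ for $S(P_w)$. The function $S(w)$ is concave, since $E_w$ is linear in $w$.

Suprema over $\Theta$ need not be attained, so we describe bad regions of the surface as follows.

**Definition 1.** A *trap* is a connected component of a set $\{\theta\in\Theta:S(\theta)>c\}$ on which the supremum of $S$ is smaller than $\sup_\Theta S$.

A continuous ascent that starts in a trap stays a fixed amount below the optimum.

**Definition 2.** The *learning problem* takes the numbers of values (in unary) and a data set. It asks for rational tables $\theta\in\Theta$ with $S(\theta)\ge\sup_\Theta S-1$.

For conditional distributions, put
$$\Delta(R,P)=\sum_x \mathrm{KL}\big(R(\cdot\mid x)\,\|\,P(\cdot\mid x)\big),\qquad d(P,Q)=\max_{x,y}\Big|\log\frac{P(y\mid x)}{Q(y\mid x)}\Big|.$$
Every rational $R$ has a *data set of type $R$*, in which each $x$ occurs the same number $r$ of times, with class frequencies $R(\cdot\mid x)$. For such data,
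$$S(P)=\text{const}-r\,\Delta(R,P).\tag{1}$$
We will use Pinsker's inequality, which bounds total variation distance by $\sqrt{\mathrm{KL}/2}$.

## 4 Main Results

For an $s$-node $v$, a set $I$ of positions of $s$ containing the head, and a table $t$, let $m(v,I,t)$ be the number of $t$-nodes $u$ with $pa(u)=v[I]$.

**Condition B.** The structure is *balanced* if both of the following hold.

- **(B1)** If $pa(u)$ meets $Y$, then $pa(u)\subseteq fa(v)$, where $v$ is the last parent of $u$.
- **(B2)** For all $s,I,t$, the number $m(v,I,t)$ is the same for all $s$-nodes $v$ such that $v[I]$ meets $Y$.

We denote the common number by $m(s,I,t)$, and set it to zero if there is no such $v$.

**Remark.** With one class variable, (B1) is Condition 1 of Wettig et al. Without sharing, (B2) holds automatically. Each node $u$ contributes to at most one triple $(s,I,t)$, so balance can be checked in polynomial time.

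**Theorem 1.** *For every structure and all admissible numbers of values, the following are equivalent.*

*(a) $B$ is balanced.*

*(b) $\mathcal M^B=\mathcal M^L$.*

*(c) For every data set, $S$ has the same supremum over $\mathcal M^B$ and over $\mathcal M^L$.*

**Example 1.** In multinomial naive Bayes, the class has one child for each word of the document, and these children share a table. By (B2), the model equals logistic regression on word counts exactly when all documents have the same length.

**Example 2.** An HMM has an initial table, a shared transition table and a shared emission table. The states are the class variables. For length two it is balanced. For length three or more it is not: the second and the last state share a table, but only one of them has a successor. If the last state is observed, the structure is balanced again.

The *branching matrix* of a balanced structure is
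$$M_{st}=\sum_I m(s,I,t).$$
Call a table *predicted* if it is the table of some class variable. Let $\rho$ be the spectral radius of $M$, and let $\rho_Y\le\rho$ be that of its restriction to the predicted tables.

**Theorem 2.** *Let $B$ be balanced with $\rho\le1$. There is a real-analytic map $\nu$ from L-parameters to $\Theta$, given by finite sums and Perron eigenvectors, such that*
$$P_{\nu(w)}=P_w\qquad\text{and}\qquad\nu(\log\theta)=\theta.$$
*For every data set there are no traps, and every stationary point of $S$ on $\Theta$ is a global maximum.*

**Theorem 3.** *Let $B$ be any fixed balanced structure with $\rho_Y>1$.*

*(a) For all admissible numbers of values, some data set has a trap.*

*(b) If all variables have $k$ values, with $k$ part of the input, the learning problem is PPAD-hard.*

By Theorem 1, the optimal *value* in Theorem 3 is that of a concave problem of polynomial size. The difficulty lies in finding tables that come close to it.

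**Proposition 1.** *Let $B$ be balanced. If every node has at most one parent, or if every table is predicted, then $\rho=\rho_Y$. If nodes sharing a table always have class variables in the same positions, then $\rho=0$. In each case exactly one of Theorems 2 and 3 applies.*

*Proof.* If every table is predicted, there is nothing to show. In a forest, $m(s,I,t)>0$ forces $I=\{\text{head}\}$, so the rows of $M$ for unpredicted tables vanish. In the last case, $M_{st}>0$ implies that every $s$-node has a $t$-node as a child. A cycle in $M$ would then give an infinite directed path in $B$. ∎

**Example 3.** Take a forest with observed roots, in which all other nodes share one table. It is balanced exactly when all class variables have the same number $r$ of children, and then $\rho=\rho_Y=r$. Filling gaps in a Markov chain ($r=1$) is easy. Reconstructing inner nodes of a binary tree ($r=2$) is hard. The smallest hard case has arcs $1\to2$, $2\to3$, $2\to4$ and $Y=\{2\}$. Without sharing, this graph satisfies the condition of Wettig et al.

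Next consider a dynamic network with $T\ge3$ slices. Arcs stay within a slice or go to the next one. The copies of each variable in slices $2,\dots,T$ share a table, and there is no other sharing.

**Proposition 2.** *(a) If all slices have the same class variables, and some class variable has a child in the next slice, then $\mathcal M^B\ne\mathcal M^L$.*

*(b) If the last two slices contain no class variables, then $\mathcal M^B=\mathcal M^L$ exactly when (B1) holds, and in that case $\rho\le1$.*

*Proof.* (a) Suppose (B1) holds. Let $u$ be the first node of slice 3 with a class parent in slice 2. Its last parent $v$ lies in slice 2, since otherwise (B1) would make $v$ an earlier such node. The copy of $v$ in slice $T$ is the last parent of no copy of $u$. So (B2) fails.

(b) A node whose family meets $Y$ lies before slice $T$, so it has all the children prescribed by the template. This gives (B2). The last parent of a given variable is a fixed variable at a fixed lag. Hence the restriction of $M$ to the shared tables has column sums at most one. The tables of the first slice lie on no cycle of $M$. ∎

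The failure of balance in the HMM looks like a small boundary effect, but it changes the complexity of learning.

**Theorem 4.** *Fix $T\ge3$. For HMMs without a stop state, with the numbers of states and symbols part of the input, the learning problem for fully labelled sequences of length $T$ is NP-hard.*

## 5 Concluding Remarks

Without sharing, one condition gives both equivalence to logistic regression and easy learning. With sharing, these separate. Balance decides equivalence, and branching governs whether the equivalence can be used. For sequence models, Proposition 2 shows that the end of the sequence matters. Observing it restores balance whenever (B1) holds, much as an end symbol does in the earlier equivalence results.

Two cases remain unclassified. The first is that of balanced structures with $\rho_Y\le1<\rho$, which requires a cycle of $M$ through an unpredicted table. The second is the complexity of unbalanced structures in general. They are not all hard: if every variable is a class variable, $S$ is the ordinary log-likelihood. Our hardness results concern the worst case with growing numbers of values, and do not say how often traps occur on natural data.

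## A Proofs

### A.1 Preliminaries

Every function $F$ of finitely many discrete variables has a unique expansion $F=\sum_U F^U$, where $F^U$ depends only on the variables in $U$ and has average zero in each of them. The components satisfy $\max|F^U|\le2^{|U|}\max|F|$. We use this expansion both for $E_w$ and for single tables.

If $U$ meets $Y$, then $E_w^U=(\log P_w)^U$, because the normalizing term depends only on $x$. Write $w\sim w'$ if $P_w=P_{w'}$, that is, if $E_{w-w'}$ does not depend on $y$.

Call an L-parameter $c$ *centred* if each $c_s$ has average zero over its head. Then only components containing the head occur. So, for nonempty $U$ with $v=\max U$,
$$E_c^U=\begin{cases}c_{s(v)}^I&\text{if }U=v[I],\\0&\text{if }U\not\subseteq fa(v).\end{cases}\tag{2}$$

Position $i$ of table $s$ is *live* if $v[i]\in Y$ for some $s$-node $v$. An L-parameter is *inert* if none of its arrays depends on a live position. Inert parameters are equivalent to zero.

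For the rest of this subsection, $B$ is balanced. Let $h=(h_s)$, where $h_s$ is a function of the parent positions of $s$. We also regard $h$ as an L-parameter that ignores the heads. Define
$$(Kh)_s(z)=\sum_{I,t}m(s,I,t)\,h_t(z_I).$$
Call $(t,j)$ a *successor* of the parent position $(s,i)$ if $m(s,I,t)>0$ for some $I$ whose $j$th element is $i$. Since the head is the last element of $I$, a successor is never the last parent position of its table.

**Lemma 1.** *(a) $Kh\sim h$ for all $h$. (b) Successors of live parent positions are live, and no infinite chain of successors starts at a live position.*

*Proof.* (a) In $E_{Kh}$, discard the terms for which $v[I]$ misses $Y$, as they do not depend on $y$. By (B2), the remaining terms are $m(v,I,t)h_t(z_{v[I]})$. By (B1), they count exactly once each node $u$ whose parents meet $Y$. These are the terms of $E_h$ that can depend on $y$.

(b) Let $v$ be the last $s$-node with $v[i]\in Y$, and let $(t,j)$ be a successor of $(s,i)$. By (B2), $v$ has a child $u$ with table $t$ and $u[j]=v[i]$. So $(t,j)$ is live, and the last node witnessing this is later than $v$. ∎

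Let $\Phi$ be either of two operations on the head of an array: the logarithm of the sum of exponentials, or the average. Let $\mathrm{osc}_i$ denote the largest change in a function when only its $i$th argument changes. Both operations are 1-Lipschitz in the maximum norm. Hence, for each parent position $i$,
$$\mathrm{osc}_i\,\Phi\big(w_s+(Kh)_s\big)\le\mathrm{osc}_i\,w_s+\sum_{I\ni i,\;t}m(s,I,t)\,\mathrm{osc}_j\,h_t,\tag{3}$$
where $j$ is the rank of $i$ in $I$.

**Lemma 2.** *For either $\Phi$ and every $w$, there is an $h$ such that $\Phi(w+Kh)-h$ is inert.*

*Proof.* By Lemma 1(b), we can define numbers on the live parent positions by the recursion
$$b(s,i)=\mathrm{osc}_i\,w_s+\sum_{I\ni i,\;t}m(s,I,t)\,b(t,j).$$
Let $\Pi$ subtract from each $h_s$ its average over all live parent positions, giving zero if there are none. Then $h-\Pi h$ is inert, and $\Pi$ preserves oscillations in live positions.

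The set of $h$ with $\Pi h=h$ and $\mathrm{osc}_i\,h_s\le b(s,i)$ at all live parent positions is nonempty, compact and convex. By (3), the continuous map $h\mapsto\Pi\,\Phi(w+Kh)$ sends this set into itself. Brouwer's theorem gives a fixed point, which has the required property. ∎

### A.2 Proof of Theorem 1

**(a) implies (b).** Given $w$, apply Lemma 2 with the log-sum-exp operation, and put
$$\log\theta=w+Kh-\Phi(w+Kh).\tag{4}$$
These tables sum to one. By Lemma 1(a), $\log\theta\sim w+Kh-h\sim w$.

**(b) implies (c)** trivially.

**(c) implies (a).** Let $P\in\mathcal M^L$, and let rational distributions $R$ tend to $P$. By (c) and (1), $\inf_\theta\Delta(R,P_\theta)\le\Delta(R,P)\to0$. By Pinsker's inequality, $\mathcal M^B$ is therefore dense in $\mathcal M^L$.

*Stage 1: every $w$ is equivalent to a centred parameter.* For each table $s$ and each set $I$ that contains the head and includes a live position, let $v(s,I)$ be the last $s$-node $v$ for which $v[I]$ meets $Y$. Define a centred $c$ by
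$$c_s^I=E_w^{\,v(s,I)[I]},$$
with all other components zero. By (2),
$$E_{w-c}^{\,v(s,I)[I]}=0\quad\text{for all these pairs }(s,I).\tag{5}$$
Let $\theta$ run through a sequence with $P_\theta\to P_{w-c}$. We show by downward induction on $v$ that $\log\theta_{s(v)}(z_v\mid z_{pa(v)})$ is a function of the observed variables plus $o(1)$. The function may vary along the sequence.

Let $s=s(v)$, and let $I$ contain the head, with $v[I]$ meeting $Y$. There are two cases.

- If $v(s,I)>v$, the induction hypothesis at $v(s,I)$ gives $(\log\theta_s)^I=o(1)$.
- If $v(s,I)=v$, consider the component $E_{\log\theta}^{v[I]}$. It is $o(1)$ by (5). Earlier nodes do not contribute to it, and later nodes contribute $o(1)$. Again $(\log\theta_s)^I=o(1)$.

So the log factor at $v$ has the form $\alpha+\beta+o(1)$, where $\alpha$ depends only on observed variables and $\beta$ does not depend on $z_v$. Since the table sums to one, $\beta=-\log\sum_{z_v}e^\alpha+o(1)$. This completes the induction.

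It follows that $P_\theta(y\mid x)$ tends to the uniform distribution. Thus $w-c\sim0$.

*Stage 2: counting.* Fix a table $t$ with parents. Let $w_t=\varphi$, a nonzero function of the parent positions with average zero in each of them, and let all other arrays be zero. Then
$$E_w^U=\#\{t\text{-nodes }u:pa(u)=U\}\cdot\varphi(z_U),$$
read as zero when the count is zero. By Stage 1, there is a centred $c$ such that this equals $E_c^U$ whenever $U$ meets $Y$. The second case of (2) gives (B1). The first gives $m(v,I,t)\varphi=c_s^I$ for every $s$-node $v$ with $v[I]$ meeting $Y$, which is (B2). ∎

### A.3 Proof of Theorem 2

View $M$ as a directed multigraph on the tables. An irreducible nonzero matrix of nonnegative integers has row sums at least one, and its spectral radius exceeds one unless all row sums equal one. So every strongly connected component is either a single table without a loop or a simple cycle.

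Let $\Phi$ be log-sum-exp. We determine $h$ one component at a time, treating each component after all those to which it has arcs. For a single table without a loop, put $h_s=\Phi(w_s+(Kh)_s)$.

Now consider a cycle $s_0\to s_1\to\dots\to s_r=s_0$. With the values of $h$ already determined held fixed,
$$\exp\Phi\big(w_{s_a}+(Kh)_{s_a}\big)=G_a\exp h_{s_{a+1}}$$
for a nonnegative matrix $G_a$ indexed by parent configurations. Its entry $(p,p')$ is positive exactly when $p'=(p,b)_I$ for some head value $b$, where $I$ is the set of positions belonging to this arc. Put $G=G_0\cdots G_{r-1}$.

Follow a parent position of $s_0$ through its successors around the cycle. Either it is eventually dropped, or it survives forever, in which case we call it *persistent*. One round maps the persistent positions into themselves in a strictly increasing way, so it fixes each of them. By Lemma 1(b), they are not live.

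Thus $G$ is block diagonal, with one block for each assignment to the persistent positions. After enough rounds, the other positions are filled by distinct newly generated heads, whose values are arbitrary. So a power of each block is strictly positive.

On each block, let $\exp h_{s_0}$ be the Perron eigenvector with average one, and let $\lambda$ be its eigenvalue. Put $\exp h_{s_a}=G_a\exp h_{s_{a+1}}$ for $a=r-1,\dots,1$. Then $\Phi(w+Kh)-h$ vanishes at $s_1,\dots,s_{r-1}$. At $s_0$ it equals $\log\lambda$, which depends only on persistent positions.

Hence $\Phi(w+Kh)-h$ is inert, and (4) defines tables $\nu(w)$ with $P_{\nu(w)}=P_w$. The map is analytic because the Perron eigenvalues are simple. If $w=\log\theta$, then by induction over the components every $G_a$ is stochastic and $h=0$. So $\nu(\log\theta)=\theta$.

Any two points $\theta,\theta'\in\Theta$ are now joined by the smooth path
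$$\tau\mapsto\nu\big((1-\tau)\log\theta+\tau\log\theta'\big),\qquad0\le\tau\le1,$$
along which $S$ is concave. So every set $\{S>c\}$ is connected, and there are no traps. The derivative of $S$ along the path at $\tau=0$ is at least $S(\theta')-S(\theta)$. So a stationary point is a global maximum. ∎

### A.4 Proof of Theorem 3

Choose a set $\mathcal C$ of predicted tables on which $M$ is irreducible with spectral radius $\rho_Y>1$. Let $M_{\mathcal C}$ be this restriction, and let $\psi>0$ satisfy $M_{\mathcal C}\psi=\rho_Y\psi$.

If $s\in\mathcal C$ and $M_{st}>0$, then (B2), applied to an $s$-node in $Y$, shows that the last parent position of $t$ is live. In particular this holds for every $t\in\mathcal C$.

Given functions $f_s(a,b)$ for $s\in\mathcal C$, define $w$ by
$$w_s=f_s(\text{last parent},\text{head})\ \ (s\in\mathcal C),\qquad w_s=0\ \ (s\notin\mathcal C).\tag{6}$$
The next lemma shows that all tables that nearly represent $P_w$ nearly solve one fixed-point equation. Its implied constants depend only on $B$, and not on $f$ or the numbers of values.

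**Lemma 3.** *Suppose that $d(P_\theta,P_w)\le\varepsilon$. For $s\in\mathcal C$ put*
$$\zeta_s(a)=f_s(a,1)-\log\theta_s(1\mid1,\dots,1,a).$$
*Then there are numbers $\kappa_s$ such that, for all $a$,*
$$\zeta_s(a)=\log\sum_b\exp\Big(f_s(a,b)+\sum_{t\in\mathcal C}M_{st}\zeta_t(b)\Big)+\kappa_s+O(\varepsilon).\tag{7}$$

*Proof.* Let $\gamma=\log\theta-w$. Apply Lemma 2 to $-\gamma$, with $\Phi$ the average. This gives an $h$ such that $\gamma-Kh+h$ differs from a centred $c$ by an inert parameter. Then $c\sim\gamma$.

The components $E_\gamma^U$ with $U$ meeting $Y$ are $O(\varepsilon)$. By (2), so is every component of $c$ that involves a live position. The other components of $c$ are inert. Therefore
$$\log\theta=w+Kh-h+g+O(\varepsilon)\quad\text{with }g\text{ inert}.\tag{8}$$
Since the tables sum to one, $h=\Phi(w+g+Kh)+O(\varepsilon)$, where $\Phi$ is now log-sum-exp.

At a live parent position, $w+g$ has zero oscillation unless the position is the last parent position of a table in $\mathcal C$. Successors are never last parent positions. By (3) and induction along Lemma 1(b), we get $\mathrm{osc}_i\,h_s=O(\varepsilon)$ at all live parent positions, apart from the last ones of tables in $\mathcal C$.

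For $s\in\mathcal C$, evaluate (8) at parents $(1,\dots,1,a)$ and head $b$. The term $g_s$ is constant, since $a$ and $b$ occupy live positions. In each term $h_t$ of $(Kh)_s$, the value $a$ can occur only at a successor of a live position, so it can be replaced by 1 at cost $O(\varepsilon)$. If $t\notin\mathcal C$, the value $b$ can also be replaced by 1 at this cost. Writing $\tilde\zeta_t(b)=h_t(1,\dots,1,b)$, we obtain
$$\log\theta_s(b\mid1,\dots,1,a)=f_s(a,b)+\sum_{t\in\mathcal C}M_{st}\tilde\zeta_t(b)-\tilde\zeta_s(a)+\text{const}+O(\varepsilon).$$
Exponentiating and summing over $b$ gives (7) for $\tilde\zeta$. Setting $b=1$ gives $\zeta_s=\tilde\zeta_s+\text{const}+O(\varepsilon)$. ∎

**Proof of part (a).**

*Stage 1: a barrier.* Put $\sigma(1)=1$ and $\sigma(b)=-1$ for $b\ne1$. Choose $J>0$ with $\rho_Y\tanh J>1$. Let $k_s$ be the number of head values of $s$, and let $P_\lambda$ be given by (6) with
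$$f_s(a,b)=J\sigma(a)\sigma(b)+\lambda\sigma(b)-\mathbf 1[b\ne1]\log(k_s-1).$$
The quantities $\xi_s=(\zeta_s(1)-\zeta_s(2))/2$ are continuous in $\theta$ and do not depend on $\lambda$. The same holds for
$$\mu(\theta)=\max_{s\in\mathcal C}\xi_s/\psi_s.$$

Suppose that $d(P_\theta,P_\lambda)<\varepsilon$. All rows $f_s(a,\cdot)$ with $a\ne1$ coincide, so (7) gives $\zeta_s=\xi_s\sigma+\text{const}+O(\varepsilon)$. Substituting this back into (7) gives
$$\xi_s=F\big(\lambda+(M_{\mathcal C}\xi)_s\big)+O(\varepsilon),\qquad F(r)=\frac12\log\frac{\cosh(r+J)}{\cosh(r-J)}.\tag{9}$$
The function $F$ increases from $-J$ to $J$, with $F(0)=0$ and $F'(0)=\tanh J$. So we can fix a small $\alpha>0$ such that
$$-J<F(-\alpha\rho_Y\psi_s)<-\alpha\psi_s\quad\text{for all }s\in\mathcal C.$$
For sufficiently small $\varepsilon$ and sufficiently large $\Lambda$, three facts follow.

1. If $d(P_\theta,P_\lambda)<\varepsilon$ and $\lambda\le0$, then $\mu(\theta)\ne-\alpha$. Otherwise $\xi\le-\alpha\psi$ with equality at some $s$, and (9) would give $-\alpha\psi_s\le F(-\alpha\rho_Y\psi_s)+O(\varepsilon)$.
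2. If $d(P_\theta,P_{-\Lambda})<\varepsilon$, then $\mu(\theta)<-\alpha$. Indeed, (9) bounds $\xi$, and so forces each $\xi_s$ to be close to $-J$.
3. Some $\theta^0$ represents $P_0$ and has $\mu(\theta^0)=0$. Take $\theta^0_s=e^{f_s}/(2\cosh J)$ with $\lambda=0$ on $\mathcal C$, and uniform tables elsewhere.

Let $\mathcal U$ be the set of $\theta$ with $d(P_\theta,P_\lambda)<\varepsilon$ for some $\lambda\in[-\Lambda,0]$. Let $\mathcal K$ be its connected component containing $\theta^0$. By the three facts, no $\theta\in\mathcal K$ has $d(P_\theta,P_{-\Lambda})<\varepsilon$.

*Stage 2: without traps the barrier could be crossed.* Suppose that no data set has a trap. Let $H$ be the set of $\lambda\in[-\Lambda,0]$ with $\inf_{\theta\in\mathcal K}d(P_\theta,P_\lambda)=0$. It is closed and contains 0. We show that it is also open in $[-\Lambda,0]$. Then $-\Lambda\in H$, which contradicts Stage 1.

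The probabilities of the $P_\lambda$ are bounded away from zero on this interval. By Pinsker's inequality, there is a $\delta>0$ such that $d(R,P_\lambda)<\varepsilon/2$ and $\Delta(R,Q)<\delta$ together imply $d(Q,P_\lambda)<\varepsilon$.

Let $\lambda\in H$, and let $\lambda'$ be so close to $\lambda$ that $\Delta(P_{\lambda'},P_\lambda)<\delta$. Choose $\theta\in\mathcal K$ with $\Delta(P_{\lambda'},P_\theta)<\delta$. For rational $R$ close enough to $P_{\lambda'}$, the set
$$\{\theta':\Delta(R,P_{\theta'})<\delta\}$$
contains $\theta$ and lies in $\mathcal U$. Its component through $\theta$ therefore lies in $\mathcal K$.

By (1), this is a component of a set $\{S>c\}$ for data of type $R$. It is not a trap, and $P_{\lambda'}\in\mathcal M^B$ by Theorem 1. Hence
$$\inf_{\theta'\in\mathcal K}\Delta(R,P_{\theta'})\le\Delta(R,P_{\lambda'}).$$
Letting $R\to P_{\lambda'}$ gives $\lambda'\in H$. ∎

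**Proof of part (b).**

*Stage 1: a hard system of equations.* We use Pure-Circuit, which is PPAD-complete [Deligkas et al., 2022]. An instance is a circuit, possibly with cycles, in which each wire is the output of exactly one gate. One must assign $0$, $1$ or $\bot$ to each wire, subject to the following rules.

- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Represent each wire by a number $X\in[0,2]$. Read $X\le10^{-3}$ as 0, $X\ge0.9$ as 1, and anything else as $\bot$. A NOR gate is implemented by $\exp(-10(X+X'))$. For a PURIFY gate with input $X$, introduce $X''=\exp(-50X)$ and output $\exp(-\lfloor e^{15}\rfloor X'')$ and $\exp(-\lfloor e^{35}\rfloor X'')$. The first output reads 1 when $X\ge0.5$, and the second reads 0 when $X\le0.5$. Both copy an input that reads 0 or 1.

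All these requirements hold with slack. So there are absolute constants $c_1,\varepsilon_1>0$ for which the following is PPAD-hard. Given integers $c_{ij}\ge0$ with $\sum_jc_{ij}\le c_1$, find $X\in[0,2]^N$ such that
$$|X_i-e^{-\omega_i}|\le\varepsilon_1\ \text{ for all }i,\qquad\text{where }\omega_i=\sum_jc_{ij}X_j.\tag{10}$$
By padding, we may assume that $N$ is large.

*Stage 2: the target distribution.* Fix $s^*\in\mathcal C$ and put $G=(M_{\mathcal C}^{L+1})_{s^*s^*}$. By the Perron–Frobenius theorem, $G$ is within constant factors of $\rho_Y^L$ when $L+1$ is a large multiple of the period of $M_{\mathcal C}$. Choose the least such multiple with $G\ge N^2$. Then $L=O(\log N)$ and $G=O(N^2)$.

Each variable takes the value 1 and the values $(i,\ell)$ with $1\le i\le N$ and $0\le\ell\le L$. Thus $k=1+N(L+1)$. Put $\delta=2c_1/G$, and define $w$ by (6) with $f_s=\log A_s$, where
$$\begin{aligned}
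A_s(1,b)&=\mathbf 1[b=1]+\delta,\\
A_s((i,0),b)&=\mathbf 1[b=1]+\delta-\mathbf 1[s=s^*]\sum_j\frac{c_{ij}}G\,\mathbf 1[b=(j,L)],\\
A_s((i,\ell),b)&=\mathbf 1[b=(i,\ell-1)]+\delta\qquad(\ell\ge1).
\end{aligned}$$
All entries lie in $[\delta/2,2]$. The row $(i,0)$ computes a weak signal proportional to $\omega_i$, and branching amplifies it along the rows $(i,\ell)$.

*Stage 3: the data.* Since $B$ is fixed, there are polynomially many configurations, and all probabilities $P_w(y\mid x)$ are rational and at least $1/\mathrm{poly}(N)$. Round them to a conditional distribution $R$ with denominator $r$, changing each by at most $1/r$. Take the data set of type $R$ in which each $x$ occurs $r$ times.

Bounding KL divergence by $\chi^2$ divergence gives $\Delta(R,P_w)\le\mathrm{poly}(N)/r^2$. Since $P_w\in\mathcal M^B$, every solution $\theta$ of the learning problem satisfies
$$\Delta(R,P_\theta)\le1/r+\Delta(R,P_w).$$
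For a sufficiently large polynomial $r$, Pinsker's inequality gives $d(P_\theta,P_w)\le\varepsilon$, where $\varepsilon=G^{-2}$. Solutions of polynomial size exist: the bounds in Lemma 2 are $O(\log N)$ here, so the tables (4) have inverse polynomial entries and can be rounded.

*Stage 4: decoding.* Put
$$p_s(a)=e^{\zeta_s(a)-\zeta_s(1)},\qquad q_s(b)=\prod_{t\in\mathcal C}p_t(b)^{M_{st}},\qquad X_i=q_{s^*}(i,L).$$
These rational numbers can be computed from $\theta$ in polynomial time. With $Z_s=\delta\sum_bq_s(b)$, equation (7) becomes
$$p_s(i,0)=e^{O(\varepsilon)}\Big(1-\frac{\mathbf 1[s=s^*]\,\omega_i}{G(1+Z_s)}\Big),\qquad p_s(i,\ell)=e^{O(\varepsilon)}\,\frac{q_s(i,\ell-1)+Z_s}{1+Z_s}.\tag{11}$$

Fix $i$ and let $\beta_\ell=(\log p_s(i,\ell))_{s\in\mathcal C}$. We use the norm $\|\beta\|=\max_s|\beta_s|/\psi_s$, in which $M_{\mathcal C}$ has operator norm $\rho_Y$. By (11), the positive parts satisfy
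$$\|\beta_0^+\|=O(\varepsilon),\qquad\|\beta_\ell^+\|\le\rho_Y\|\beta_{\ell-1}^+\|+O(\varepsilon).$$
This holds for every $i$, so $\log q_s(b)\le O(\varepsilon G)$ for all $s$ and $b$. In particular $q_s(b)\le2$. Hence $X\in[0,2]^N$, $\omega_i\le2c_1$ and $Z_s=O(k/G)$.

Let $e_{s^*}$ be the unit vector at $s^*$. The first equation of (11) now gives
$$\beta_0=-(\omega_i/G)\,e_{s^*}+O(k/G^2).$$
For the second, note that $\big|\log\frac{q+Z}{1+Z}-\log q\big|\le Z\,|1/q-1|$. So, as long as $\beta_{\ell-1}$ stays in a fixed bounded set,
$$\beta_\ell=M_{\mathcal C}\beta_{\ell-1}+O\big((k/G)\|\beta_{\ell-1}\|+\varepsilon\big).$$
Since $Lk/G\to0$, induction gives $\|\beta_\ell\|\le2\rho_Y^\ell(\|\beta_0\|+1/G)$ for large $N$. This is $O(\rho_Y^\ell/G)$, so the vectors do stay bounded for $\ell\le L$. Each step then contributes an error $O(k/G)$ to $M_{\mathcal C}\beta_L$. Therefore
$$\log X_i=(M_{\mathcal C}\beta_L)_{s^*}=-\omega_i+O(Lk/G).$$
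For large $N$, the vector $X$ solves (10). ∎

### A.5 Proof of Theorem 4

We reduce from 3-SAT. Take a formula with $m$ clauses, each consisting of three occurrences of literals. The symbols of the HMM are the $3m$ occurrences and two padding symbols $\ast$ and $\circ$. The states are the clauses and four further states $\ast,\circ,0,1$.

The data are listed below. Every input and every labelling is extended to length $T$ by repeating its first entry on the left.

| | Input | Labellings |
|---|---|---|
| (i) | $(\ast,o)$, for each clause $C$ and $o\in C$ | $(\ast,C)$ and $(\ast,1)$, once each |
| (ii) | $(\ast,o,e)$, for each $C$, $o\in C$ and symbol $e$ | $(\ast,1,1)$ once; if $e\in C$, also $(\ast,C,C)$ $m$ times |
| (iii) | $(\circ,\ast)$ | $(\circ,0)$ and $(\circ,1)$, once each |
| (iv) | $(\circ,\ast,\ast)$ | $(\circ,0,0)$ and $(\circ,1,1)$, once each |
| (v) | $(\circ,o,o')$, for occurrences of complementary literals | $(\circ,0,0)$ once |

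Let $S^*$ be the conditional log-likelihood of the empirical label frequencies. It is an upper bound on $S$.

*Stage 1: if the formula is satisfiable, then $\sup_\Theta S=S^*$.* Fix a satisfying assignment and choose one true occurrence in each clause. Define tables as follows.

- The initial state is $\ast$ or $\circ$, with probability $1/2$ each.
- State $\ast$ moves to $\ast$ and to $1$ with probability $1/3$ each, and to each clause with probability $1/(3m)$. State $\circ$ moves to $\circ$, $0$ and $1$ with probability $1/3$ each. All other states are absorbing.
- States $\ast$ and $\circ$ emit their own symbols. Clause $C$ emits its chosen occurrence with probability $1-2\delta$, and its other two with probability $\delta$ each. Call these probabilities $O(C,o)$.
- States 0 and 1 emit each padding symbol with probability $\delta$. State 0 emits each occurrence with probability $(1-2\delta)/(3m)$. State 1 emits $o\in C$ with probability $(1-2\delta)O(C,o)/m$.

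Let $\delta\to0$. Labellings that leave the padding state during the initial padding have relative weight $O(\delta)$. Among the remaining labellings, the ratio of $C$ to $1$ tends to 1 in (i). In (ii) it tends to $m$ if $e\in C$, and it is zero otherwise. In (iii) and (iv), states 0 and 1 have equal weight. In (v), at least one of $o,o'$ is not chosen, so state 1 has relative weight $O(\delta)$.

Thus the conditional distributions tend to the empirical ones. Every input has positive probability for small $\delta>0$, so by continuity the zero entries of the tables can be made positive.

*Stage 2: nearly optimal tables give a satisfying assignment.* Let $\eta=1/(5000(m+1)^2)$, and suppose that $S(\theta)\ge S^*-2\eta^2$. By Pinsker's inequality, the conditional distribution at each input is within total variation $\eta$ of the empirical one. Let $A$ and $O$ be the transition and emission tables of $\theta$, and put
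$$W(y,e)=A(y,y)O(y,e)\le1,\qquad Q(y,e)=\sum_{y'}A(y,y')O(y',e).$$
Note that $\sum_eQ(y,e)=1$.

Fix a clause $C$ and $o\in C$. By (i),
$$\alpha=\frac{A(\ast,C)\,O(C,o)}{A(\ast,1)\,O(1,o)}\ge\frac12.$$
In (ii), the total probability of the labellings $(\ast,C,y')$ divided by that of $(\ast,1,1)$ equals $\alpha\,Q(C,e)/W(1,e)$. This ratio is at most $2\eta$ if $e\notin C$, and at most $2(m+1)$ if $e\in C$. Hence
$$Q(C,e)\le4\eta\ \ (e\notin C),\qquad Q(C,e)\le4(m+1)\,W(1,e)\ \ (e\in C).$$
The symbols outside $C$ have total $Q$-probability at most $1/4$. So some $e\in C$ has $Q(C,e)\ge1/4$, and therefore
$$W(1,e)\ge\frac1{16(m+1)}.\tag{12}$$

Next put
$$\beta=\frac{A(\circ,0)\,A(1,1)}{A(\circ,1)\,A(0,0)},\qquad r=\frac{W(0,\ast)}{W(1,\ast)}.$$
By (iii) and (iv), both $\beta r$ and $\beta r^2$ lie in $[1/2,2]$. Thus $\beta=(\beta r)^2/(\beta r^2)\le8$. For complementary occurrences $o,o'$, comparing the labellings $(\circ,1,1)$ and $(\circ,0,0)$ in (v) gives
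$$W(1,o)\,W(1,o')\le2\eta\beta\,W(0,o)\,W(0,o')\le16\eta<\frac1{256(m+1)^2}.$$
So the occurrences satisfying (12) include one from each clause and no complementary pair. Making them true satisfies the formula.

Finally, repeat the data $\lceil\eta^{-2}\rceil$ times. If the formula is satisfiable, then by Stage 1 every solution of the learning problem meets the hypothesis of Stage 2. A satisfying assignment can then be read off from (12) and checked. ∎
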